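# A Sharp Threshold for Norm Regularization in Linear Graph Embedding: What the Low-Norm Factorization Computes

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear graph embedding is usually described as a factorization of the PMI matrix. On sparse graphs the dimension can exceed the average degree $d$, and then only the norm penalty $\lambda$ constrains the model. We determine what the method computes in this regime, on graphon models with $(\log n)^4\ll d\ll n$. There is an explicit critical value $\lambda_c=t_c\sqrt d$ with the following properties. (a) Above $\lambda_c$, and while $\lambda\ll d$, the scores of unseen pairs converge to the PMI matrix. (b) Below $\lambda_c$, they converge to a different, overconfident matrix, given by a maximum entropy problem. (c) As the penalty vanishes, the rescaled scores converge to $\tanh(\mathrm{PMI}/2)$. These statements hold at every local minimum in dimension $D\gg d$, and (b) and (c) fail in dimension $O(d)$. As a consequence, the ranking of links can be optimal for both strong and vanishing regularization, yet suboptimal in between.

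## 1 Introduction

Graph embedding assigns a vector to each node of a network, for use in tasks such as link prediction. The most common methods score a pair of nodes by an inner product and train the vectors by negative sampling (Perozzi et al., 2014; Tang et al., 2015; Grover & Leskovec, 2016). Since Levy & Goldberg (2014), the output has been understood as a low-rank approximation of a shifted pointwise mutual information (PMI) matrix.

Gao et al. (2018) observed that low rank cannot explain generalization on sparse graphs, because dimension $d$ suffices to fit arbitrary labels on a $d$-regular graph. They bounded the generalization error through the norm of the vectors, and found that test performance drops when the norm penalty is too small. They proposed that these methods compute a *low-norm* factorization of the PMI matrix, and asked for an analysis of it. Their bound stops being informative once the vectors start to fit noise. It therefore leaves open how much regularization is needed, and what is learned with less.

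We answer both questions exactly in the large graph limit.

- We locate the critical penalty, including its constant. The PMI interpretation holds above it and fails below it.
- Below the critical penalty, we compute the limits of the training scores, the test scores and the norm. The test score of a pair is the expected score that the pair would receive if it were in the training set.
- We show that the dimension matters below the critical penalty: these limits require $D/d\to\infty$.

### Paper Outline

Section 2 sets up the model. Section 3 states the main theorem, and Section 4 treats dimension and ranking. Section 5 interprets the results and Section 6 concludes. Related work and all proofs are in the appendix.

## 2 Preliminaries

### 2.1 The Graph Model

Let $U,V$ be disjoint sets of $n$ nodes. This bipartite form also describes directed graphs, with two vectors per node. Each node has an independent uniform latent position in $[0,1]$. For a function $\varphi$ of positions, $\varphi_w$ and $\varphi_e$ denote its value at a node $w$ or a pair $e=(u,v)\in U\times V$.

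Fix measurable functions $q_+,q_-:[0,1]^2\to[1/C_0,C_0]$. Independently, each pair $e$ is a positive edge ($y_e=1$) with probability $dq_{+,e}/n$, a negative sample ($y_e=-1$) with probability $dq_{-,e}/n$, and is otherwise unobserved. This covers all stochastic block models with positive rates. Uniform negative sampling is the case of constant $q_-$.

Let $S$ be the set of observed pairs and let $m=nd$. We write $a\ll b$ for $a/b\to0$, and assume throughout that
$$(\log n)^4\ll d\ll n .$$
All limits are in probability as $n\to\infty$.

### 2.2 The Linear Graph Embedding Framework

An embedding is a matrix $X\in\mathbb R^{2n\times D}$ with rows $x_w$. Its scores are $M_{uv}=x_u^Tx_v$. With $\ell(s)=\log(1+e^{-s})$ and $\lambda>0$, the objective is
$$L(X)=\sum_{e\in S}\ell(y_eM_e)+\lambda\|X\|_F^2 .$$

A *second-order point* has zero gradient and positive semidefinite Hessian. Every local minimum is one. Since $L$ is analytic and coercive, gradient flow converges, and from almost every initialization its limit is a second-order point (see Lee et al., 2016). A *near-minimizer* satisfies $L(X)\le\inf L+o(m)$, where the infimum is over all dimensions.

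We measure the distance of the scores from a target $\vartheta$ by
$$\operatorname{err}(M,\vartheta)=\frac1{n^2}\sum_{e\in U\times V}\min(1,|M_e-\vartheta_e|).$$
All but a vanishing fraction of these pairs are unseen.

### 2.3 The Matrix Factorization Interpretation

Define
$$\zeta=\log\frac{q_+}{q_-},\qquad f=\frac{q_+-q_-}{q_++q_-}=\tanh\frac\zeta2,\qquad \rho=\frac{4q_+q_-}{q_++q_-}.$$
The score $\zeta$ minimizes the expected logistic loss. It is the shifted PMI of Levy & Goldberg when negatives are drawn from the product of the marginals, and we call it the PMI in general. The label of an observed pair has mean $f$, and $\rho$ is the label variance multiplied by the sampling rate.

## 3 The Threshold for Norm Regularization

### 3.1 A Maximum Entropy Problem

Let $w$ range over two copies of $[0,1]$, one for each side of the graph, and let $w'$ range over the copy opposite to $w$. Call $A:[0,1]^2\to[0,\frac12]$ *$t$-feasible* if there is a function $b>0$ with
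$$b(w)+\int\frac{\rho(w,w')A(w,w')^2}{b(w')}\,dw'\le 2t\quad\text{for almost every }w. \tag{1}$$
The critical value is
$$t_c=\inf\{t: A\equiv\tfrac12\text{ is }t\text{-feasible}\}.$$
For example, if all row and column integrals of $q_+q_-/(q_++q_-)$ equal $r$, then $t_c=\sqrt r$.

For $y=\pm1$ put $\alpha_y=A(1-yf)$, and let $\operatorname{Ent}$ be the binary entropy in nats. For $t<t_c$, let $A$ solve the convex problem
$$\text{maximize }\iint \big[q_+\operatorname{Ent}(\alpha_+)+q_-\operatorname{Ent}(\alpha_-)\big]\quad\text{over }t\text{-feasible }A. \tag{2}$$
Lemma 1 shows that the solution exists and is unique. It determines
$$z_y=y\log\frac{1-\alpha_y}{\alpha_y},\qquad \theta=\frac{q_+z_++q_-z_-}{q_++q_-},\qquad g=\frac{z_+-z_-}2 .$$
Thus $z_y=\theta+g(y-f)$. When $A=\frac12$ we have $z_+=z_-=\theta=\zeta$.

### 3.2 The Three Regimes

**Theorem 1 (Limit of the Low-Norm Factorization).** *Let $X$ be any second-order point of $L$ in dimension $D\gg d$.*

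*(a) If $\liminf\lambda/\sqrt d>t_c$ and $\lambda\ll d$, then $\operatorname{err}(M,\zeta)\to0$ and $\|X\|_F^2\ll n\sqrt d$.*

*(b) If $\lambda=t\sqrt d$ with $0<t<t_c$, then*
$$\operatorname{err}(M,\theta)\to0,\qquad \frac1m\sum_{e\in S}|M_e-z_{y_e,e}|\to0,\qquad \frac{\|X\|_F^2}{n\sqrt d}\to\frac1t\iint\rho Ag>0 .$$
*Moreover, $g$ is bounded away from zero, and $\theta/\zeta>1$ almost everywhere on $\{\zeta\ne0\}$.*

*(c) If $0<\lambda\ll\sqrt d$ and $\Lambda=\log(\sqrt d/\lambda)$, then*
$$\operatorname{err}\big(M/\Lambda,\tanh(\zeta/2)\big)\to0,\qquad \frac1m\sum_{e\in S}|M_e/\Lambda-y_e|\to0 .$$

*Parts (a) and (b) also hold for near-minimizers of any dimension. In (a), near-minimizers exist whenever $D\to\infty$.*

The proof is in the appendix. Part (a) is of a familiar type, and the main content lies in (b) and (c). In (c), the penalty may tend to zero arbitrarily fast.

In our model, the complexity term in the bound of Gao et al. has order $\|X\|_F^2/(n\sqrt d)$. So $\lambda_c=t_c\sqrt d$ is the point where that term stops vanishing. Theorem 1 shows that the embedding itself changes there.

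Part (b) has a closed form when $|\zeta|$ is constant and $\rho$ has constant row and column integrals. In that case $A=t/(2t_c)$.

## 4 Embedding Dimension and Link Ranking

Below $\lambda_c$, the embedding treats training pairs differently from unseen pairs, while its scores on unseen pairs carry asymptotically no noise. The next result shows that this takes far more dimensions than fitting the labels does.

**Theorem 2 (Dimension Needed for Memorization).** *For all $B,\eta>0$ there is $c>0$ such that, for any fixed bounded $\vartheta$, the following holds with probability tending to one. Every matrix $M$ of rank at most $Bd$ that has $|M_e-\vartheta_e|\ge\eta$ on at least $\eta m$ training pairs satisfies $\operatorname{err}(M,\vartheta)\ge c$.*

**Impact of Embedding Dimension:** Taking $\vartheta=\theta$ or $\vartheta=f$ shows that no embedding of dimension $O(d)$ satisfies the conclusions of (b) or (c). In particular, the condition for a near-minimizer to exist jumps at $\lambda_c$, from $D\to\infty$ being sufficient to $D/d\to\infty$ being necessary and sufficient.

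**Impact of Regularization on Ranking:** Link prediction depends on the order of the scores. Define
$$\operatorname{inv}(M)=n^{-4}\,\#\{(e,e'):\zeta_e>\zeta_{e'},\ M_e\le M_{e'}\}.$$
In regimes (a) and (c), the limit is a strictly increasing function of $\zeta$. Hence $\operatorname{inv}(M)\to0$, and the ranking is asymptotically optimal. This can fail throughout regime (b).

**Claim 1.** *There is a model with uniform negative sampling in which, for every $t\in(0,t_c)$, the embeddings in Theorem 1(b) have $\operatorname{inv}(M)$ bounded away from zero.*

## 5 Discussion

At a global minimum over all dimensions, the matrix of training residuals has spectral norm at most $2\lambda$. The residuals of the true PMI are pure noise, with spectral norm about $2\lambda_c$. If $\lambda<\lambda_c$, the embedding must shrink these residuals by memorizing part of each label. Problem (2) finds the cheapest way to do so, and (1) is the limiting form of the spectral constraint.

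A pair then receives the score $z_+$ if it is sampled as positive and $z_-$ if it is sampled as negative. An unseen pair receives their average $\theta$. Nodes with different neighborhoods memorize by different amounts, which distorts the ranking. As $\lambda/\sqrt d\to0$, all training margins become equal to leading order, and the distortion disappears.

The poor performance that Gao et al. report for $\lambda\approx0$ and $D=100$ does not conflict with part (c). Their graphs have dozens to hundreds of training pairs per node, so $D/d$ is not large.

Our results are asymptotic and give no rates. They do not cover bounded or heavy-tailed degrees, tied vectors on an undirected graph, the critical point itself, or training with $\lambda$ exactly zero.

## 6 Conclusion

Overparameterized linear graph embedding factorizes the PMI matrix when the norm penalty exceeds an explicit multiple of $\sqrt d$. Below this value it factorizes the matrix $\theta$ given by (2), and for a vanishing penalty it factorizes a multiple of $\tanh(\mathrm{PMI}/2)$. Any growing dimension suffices to nearly minimize the objective above the threshold. Below it, the dimension must far exceed the average degree.

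## References

- A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.
- P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. *GAFA*, 2024.
- E. Csóka, B. Gerencsér, V. Harangi, B. Virág. Invariant Gaussian processes and independent sets on regular graphs of large girth. *Random Struct. Alg.*, 2015.
- M. Davenport, Y. Plan, E. van den Berg, M. Wootters. 1-bit matrix completion. *Inf. Inference*, 2014.
- A. Davison. Asymptotics of $\ell_2$ regularized network embeddings. *NeurIPS*, 2022.
- A. Davison, M. Austern. Asymptotics of network embeddings learned via subsampling. *JMLR*, 2023.
- N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.
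- Z. Fan, A. Montanari. How well do local algorithms solve semidefinite programs? *STOC*, 2017.
- Y. Gao, C. Zhang, J. Peng, A. Parameswaran. The importance of norm regularization in linear graph embedding: theoretical analysis and empirical demonstration. arXiv:1802.03560, 2018.
- A. Grover, J. Leskovec. node2vec. *KDD*, 2016.
- D. Karkada, J. Simon, Y. Bahri, M. DeWeese. Closed-form training dynamics reveal learned features and linear structure in word2vec-like models. 2025.
- O. Klopp, J. Lafond, É. Moulines, J. Salmon. Adaptive multinomial matrix completion. *Electron. J. Stat.*, 2015.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- O. Levy, Y. Goldberg. Neural word embedding as implicit matrix factorization. *NIPS*, 2014.
- S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
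- B. Perozzi, R. Al-Rfou, S. Skiena. DeepWalk. *KDD*, 2014.
- O. Shamir. The implicit bias of benign overfitting. *COLT*, 2022.
- N. Srebro, N. Alon, T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*, 2004.
- N. Srebro, J. Rennie, T. Jaakkola. Maximum-margin matrix factorization. *NIPS*, 2004.
- P. Sur, E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.
- J. Tang, M. Qu, M. Wang, M. Zhang, J. Yan, Q. Mei. LINE. *WWW*, 2015.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- L. Zhou, Z. Dai, F. Koehler, N. Srebro. Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188, 2023.
- Y. Zhu. A graphon approach to limiting spectral distributions of Wigner-type matrices. *Random Struct. Alg.*, 2020.

## Appendix

### Other Related Works

The closest results on graph embedding are those of Davison & Austern (2023) and Davison (2022). They identify limits of global minimizers on graphon models, for vectors in a box and a dimension much smaller than the degree. In that setting the training loss converges uniformly, so memorization does not occur.

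The norm penalty is a nuclear norm penalty on $M$ (Srebro, Rennie & Jaakkola, 2004). Consistency under a suitable nuclear norm constraint or a large enough penalty is known for binary matrix completion (Davenport et al., 2014; Klopp et al., 2015).

Part (c) is a form of benign overfitting (Bartlett et al., 2020). Zhou et al. (2023) proved consistency of minimum nuclear norm interpolation for Gaussian measurements and a diverging aspect ratio. The limit $f$ minimizes the expected squared hinge loss, whose role for maximum margin linear classifiers was identified by Shamir (2022). Karkada et al. (2025) obtain a multiple of $f$ by a different route, from a Taylor expansion of the loss at the origin.

Part (b) parallels the leave-one-out theory of regression, including the overconfidence of logistic regression (El Karoui et al., 2013; Sur & Candès, 2019). That theory assumes dense random features and does not apply to sampled entries.

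Three proof ideas are adapted from earlier work. Lemma 3 is a weighted version of the wave constructions of Csóka et al. (2015) and Fan & Montanari (2017). Lemma 5 adapts the random perturbation of Mei et al. (2017). Sign pattern counting for low-rank matrices was used by Srebro, Alon & Jaakkola (2004).

### Conventions and Cited Results

Constants $c,C$ do not depend on $n$ or on the parameters $\varepsilon,\delta,\eta,p$ in Lemmas 1–4. Terms $o(\cdot)$ are taken with these parameters fixed. Random bounds hold with probability tending to one.

We condition on the latent positions. By Hoeffding's inequality, the row and column averages of each fixed bounded function converge uniformly to the corresponding integrals. The maximum degree $\Delta$ of $S$ is $O(d)$. We write $\psi(s)=\min(1,|s|)$, which is subadditive and $1$-Lipschitz.

We use three cited results. The first two rely on $d\gg(\log n)^4$.

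**(R1)** (Bandeira et al., 2023, Theorem 1.4 and Lehner's formula, Lemma 2.4.) Let $Z$ be a symmetric $2n\times2n$ matrix with independent centered entries, bounded by $O(d^{-1/2})$ and with variances $s_{ww'}=O(1/n)$. For every positive vector $b$,
$$\|Z\|\le\max_w\Big(b_w+\sum_{w'}s_{ww'}/b_{w'}\Big)+o(1).$$

**(R2)** (Brailovskaya & van Handel, 2024, edge universality.) Let $Z$ be a sum of independent centered $2n\times2n$ matrices, each of norm $O(d^{-1/2})$. Suppose that $\|\mathbb EZZ^T\|+\|\mathbb EZ^TZ\|=O(1)$ and that $\mathbb E(x^TZx')^2=O(1/n)$ uniformly over unit vectors. Then $\mathbb E\|Z\|$ is within $o(1)$ of its value for the Gaussian matrix with the same covariance.

**(R3)** (Warren, 1968.) If $s\ge N$, then $s$ polynomials of bounded degree in $N$ variables have at most $(Cs/N)^N$ sign patterns.

### The Dual Certificate

For $a\ge0$ on $[0,1]^2$, define
$$(T_a\varphi)(w)=\int\rho(w,w')a(w,w')^2\varphi(w')\,dw'.$$
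Call $(a,b)$ *admissible* if $a$ is bounded, $b$ is bounded away from zero, and $b+T_a(1/b)\le1$. After rescaling $b$, this inequality is (1) with $A=2ta$.

If $t>t_c$, then $a\equiv1/(4t)$ is admissible for some $b$. Indeed, take $t'\in(t_c,t)$ and $b'>0$ satisfying the inequality for $1/(4t')$, and put $b=rb'+1-r$ with $r=t'/t$. The next lemma treats the other two regimes.

**Lemma 1.** *In regimes (b) and (c) there are $a,b,h$, bounded above and away from zero, such that*
$$b+T_a(1/b)=1,\qquad T_ah=b^2h,\qquad a\Gamma=g,\quad\text{where }\ \Gamma(u,v)=\frac{h(v)}{b(u)}+\frac{h(u)}{b(v)} . \tag{3}$$
*In (b), $A=2ta$ is the unique solution of (2) and $g$ is as in Section 3.1. In (c), $g\equiv1$. In both cases,*
$$\int h=2\iint\rho ag . \tag{4}$$

*Proof.* The integrand of (2) has derivative $\rho\,g(A)$ in $A$, and $g(A)$ decreases strictly from $+\infty$ to $0$ on $(0,\frac12]$. Fix a small $\varepsilon>0$. In (b), let $\Phi(a)=\int_0^ag(2ts)\,ds$ on $[0,1/(4t)]$. In (c), let $\Phi(a)=a$ on $[0,1/\varepsilon]$. Consider
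$$\mathcal J(h,b)=2\iint\rho\max_a\big[\Phi(a)-\tfrac12\Gamma a^2\big]+\int h(1-b),\qquad 0\le h\le1/\varepsilon,\quad\varepsilon\le b\le1 .$$
This functional is convex in $h$. It is concave in $b$, because $a^2/b$ is jointly convex. It is continuous in $L^2$ and both domains are weakly compact, so Sion's minimax theorem gives a saddle point.

The inner maximizer $a$ is unique. It satisfies $a\ge c/(1+\Gamma)$, and $a^2\le C/\Gamma$ when $\Gamma\ge1$. The partial derivatives are
$$\partial_h\mathcal J=1-b-T_a(1/b),\qquad\partial_b\mathcal J=T_ah/b^2-h .$$
We show that the box constraints are inactive when $\varepsilon$ is small.

*Upper bound on $h$.* Where $h\ge1$, the bound $a^2\le C/\Gamma$ gives $T_a(1/b)\le C/h$ and $T_ah\le Cb$. At such points $\partial_h\mathcal J\le0$, so $b\ge1-C/h$. If $h$ is large, then $b\ge\frac12$, so $\partial_b\mathcal J\ge0$ and $h\le2C$. Thus $h\le C$ everywhere.

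It follows that $b+T_a(1/b)\le1$, with equality where $h>0$. In particular $b<1$, so $T_ah\le b^2h$, with equality where $b>\varepsilon$. Hence $\mathcal J(h,b)=2\iint\rho\Phi(a)$, and
$$(1-\varepsilon)h\le T_ah/b+hT_a(1/b)=\int\rho a^2\Gamma\,dw'\le h . \tag{5}$$

*Lower bound on $\int h$.* For any constant $a_0$ in the domain of $\Phi$, the inequality $\mathcal J(h,b)\ge\mathcal J(h,\frac12)$ gives
$$\iint\rho\Phi(a)\ge\iint\rho\Phi(a_0)-Ca_0^2\int h .$$
In (c), the left side is at most $C$, since $\iint\rho a^2\le1$. A large constant $a_0$ then gives $\int h\ge c$.

In (b), suppose that $\int h\to0$ along a sequence $\varepsilon\to0$. Taking $a_0=1/(4t)$ shows that $a\to1/(4t)$ in $L^2$. By Mazur's lemma, convex combinations of the pairs $(a,b)$ converge almost everywhere to some $(1/(4t),b_*)$. The inequality $b+T_a(1/b)\le1$ is preserved by convex combinations, and by Fatou's lemma it holds in the limit. This forces $b_*>0$ almost everywhere and contradicts $t<t_c$.

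So $\int h\ge c$ in both cases. By (5), the same bound holds on each side of the graph.

*Pointwise lower bounds.* Since $h\ge T_ah$, the number $\pi=\operatorname{ess\,inf}hb$ is positive, and
$$b^2h\ge T_ah\ge\pi T_a(1/b)=\pi(1-b).$$
Take $w$ with $h(w)b(w)\le2\pi$. Then $b(w)\ge\frac13$ and $h(w)\le6\pi$. Hence $\Gamma(w,w')\le9h(w')\le C$, and $a(w,\cdot)\ge c$. It follows that $2\pi\ge T_ah(w)\ge c$. Therefore $h\ge c$ and $b\ge c$, with constants independent of $\varepsilon$.

For small $\varepsilon$ all constraints are now inactive, which proves (3). The last inequality in (5) becomes an equality, which proves (4).

*Optimality in (b).* Suppose $b'+T_{a'}(1/b')\le1$. Using $2aa'/b\le a'^2/b'+a^2b'/b^2$,
$$2\iint\rho ga'\le\int hT_{a'}(1/b')+\int b'\,T_ah/b^2\le\int h=2\iint\rho ga .$$
This is the first-order optimality condition for the strictly concave problem (2). ∎

For admissible $(a,b)$, let $W$ be the symmetric $2n\times2n$ matrix with
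$$W_{uv}=W_{vu}=a_e(y_e-f_e)/\sqrt d\quad\text{for }e=(u,v)\in S,$$
and zeros elsewhere. Its entries are centered, with variances $\rho_ea_e^2/n$. Suppose that each training pair is kept independently with probability $r\in(0,1]$. Then (R1), applied with $\sqrt r\,b$, bounds the thinned matrix:
$$\|W^{(r)}\|\le\sqrt r+o(1). \tag{6}$$

**Lemma 2.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for each fixed $p\in(0,1)$. Let $W_0=W^{(1-p)}$ and $R=(I-W_0)^{-1}$, and let $P$ project onto the eigenvalues of $W_0$ above $1-\delta$. Then*
$$R\succ0,\qquad\|R\|\le3/p,\qquad\operatorname{tr}R\le Cn,\qquad\operatorname{tr}PR\le\varepsilon^2n .$$

*Proof.* By (6), $\|W_0\|\le1-p/3$. Odd powers of $W_0$ have trace zero. The moment method for matrices with a variance profile (e.g. Zhu, 2020) gives
$$\frac1n\operatorname{tr}W_0^{2j}\to(1-p)^j\int\kappa_j,\qquad\text{where }\ \kappa_0=1,\quad\kappa_j=\sum_{i+i'=j-1}\kappa_i\,T_a\kappa_{i'} .$$
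Since $1+b^{-1}T_a(1/b)\le1/b$, induction on the partial sums gives $\sum_j\kappa_j\le1/b$. Expanding $R$ as a geometric series,
$$\frac1n\operatorname{tr}(W_0^{2j}R)\le\sum_{i\ge j}\int\kappa_i+o(1).$$
The case $j=0$ bounds $\operatorname{tr}R$. Now choose $j$ so that the sum is below $\varepsilon^2/4$, and then $\delta$ so that $(1-\delta)^{2j}\ge\frac12$. Since $P\preceq2W_0^{2j}$, the last bound follows. ∎

### A Matching Embedding

Concatenating two embeddings adds their scores and their squared norms. Also, any score matrix $N$ can be realized with squared norm $2\|N\|_*$.

**Lemma 3.** *Let $a,b,h,g$ be as in Lemma 1, and let $\theta$ be bounded and measurable. There is an embedding $X^\circ$ with $M^\circ_e=\theta_e+g_e(y_e-f_e)$ for all $e\in S$ and*
$$\|X^\circ\|_F^2=\Big(\int h+o(1)\Big)n\sqrt d .$$

*Proof.* Give a step from $w$ to $w'$ the weight $c_{ww'}=W_{ww'}\sqrt{h_{w'}/h_w}\,/\,b_w$. These weights are centered, and $\mathbb E|c_{ww'}|^k=O(d^{1-k/2}/n)$ for $k\ge2$. By (3), $\sum_{w'}\mathbb Ec_{ww'}^2=1+o(1)$ uniformly in $w$.

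Define $\phi_w^j\in\mathbb R^{2n}$ by summing over self-avoiding paths of length $j$ from $w$. Each path contributes the product of its weights times the basis vector of its endpoint. For fixed $j,j'$ and $w\ne w'$, we claim that
$$\mathbb E\langle\phi_w^j,\phi_{w'}^{j'}\rangle^2=O(1/n),\qquad\mathbb E\big(\langle\phi_w^j,\phi_w^{j'}\rangle-1_{j=j'}\big)^2=o(1). \tag{7}$$

Expand the products. A term vanishes unless each of its edges is used at least twice. In the first expression, the paths form a connected graph containing $w$ and $w'$. If it has $k$ edges, then it has at most $k-1$ other vertices, so each shape contributes $O(n^{k-1}n^{-k})$.

In the second expression, shapes with a cycle contribute $O(1/n)$, and trees with an edge used at least three times contribute $O(d^{-1/2})$. In a tree, two paths with the same endpoints coincide. The remaining terms therefore have $j=j'$. They consist of one doubled path in the first moment, and two edge-disjoint doubled paths in the second moment. Both sums equal $1+o(1)$, which proves (7). The same proof applies if either family of paths must avoid a given edge or a given further vertex.

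Fix $k$, and let $\phi_w=k^{-1/2}\sum_{j<k}\phi^j_w$ and $x_w=d^{1/4}\sqrt{h_w}\,\phi_w$. By (7), the total squared norm is $(\int h+o(1))n\sqrt d$.

A self-avoiding path from $u$ can use $e=(u,v)$ only as its first step. Thus
$$\phi_u=\phi'_u+c_{uv}\phi''_v,\qquad\phi_v=\phi'_v+c_{vu}\phi''_u .$$
Here $\phi'$ counts the paths that avoid $e$, and $\phi''$ counts the paths of length below $k-1$ that avoid the other endpoint. Both are independent of whether $e$ is observed and of its label. Conditionally on $e\in S$ and on $y_e$, (7) and $d\ll n$ give
$$x_u^Tx_v=(1-\tfrac1k)\sqrt{dh_uh_v}\,(c_{uv}+c_{vu})+o_{L^2}(1)=(1-\tfrac1k)\,g_e(y_e-f_e)+o_{L^2}(1).$$

Let $k\to\infty$ slowly. Append an embedding of a step function that approximates $\theta$ in $L^2$, with the number of steps growing slowly. This costs $o(n\sqrt d)$. The remaining errors on $S$ form a matrix $N$ with $\|N\|_F^2=o(m)$, so $\|N\|_*\le\sqrt n\|N\|_F=o(n\sqrt d)$. Appending an embedding of $N$ completes the construction. ∎

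### From Training Scores to Test Scores

The next lemma is the main step. We remove a small block of training pairs and show that, on this block, each score is a function of low complexity plus a multiple of the pair's own label noise.

**Lemma 4.** *Let $(a,b)$ be admissible, and let $\theta,g$ be bounded and measurable. Let $X$ be a data-dependent embedding of any dimension with*
$$\|X\|_F^2\le Cn\sqrt d,\qquad\operatorname{tr}X^T(I-W)X=o(n\sqrt d),\qquad\sum_{e\in S}\psi\big(M_e-\theta_e-g_e(y_e-f_e)\big)=o(m).$$
*Then $\operatorname{err}(M,\theta)\to0$.*

*Proof.* Replace $X$ by $d^{-1/4}X$, so that $M_e=\sqrt d\,(XX^T)_e$ and $\|X\|_F^2\le Cn$. Since $\|W\|\le1+o(1)$, the second hypothesis gives
$$\|(I-W)X\|_F^2=o(n). \tag{8}$$
Fix $\varepsilon>0$, take $\delta$ from Lemma 2, and let $J=\lceil1/\varepsilon\rceil$. Fix a small $\eta\le\delta$ with $1/\eta$ an integer.

**Step 1: choosing a block.** Rotate $X$ so that its columns are orthogonal. The intervals
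$$\Big(\frac{\eta n}{pd},\frac n{\eta pd}\Big],\qquad p=\eta^2,\eta^4,\dots,\eta^{2J},$$
are disjoint. So for one such $p$, the columns whose squared norms lie in the interval have total squared norm at most $C\varepsilon n$. Write $X=[X_{\rm hi},X_{\rm mid},Y]$ for the columns above, inside and below it. Then $X_{\rm hi}$ has at most $C\eta pd$ columns, and
$$\|YY^T\|_F^2\le\frac{C\eta n^2}{pd},\qquad\|X_{\rm mid}X_{\rm mid}^T\|_F^2\le\frac{Cn^2}{\eta pd}. \tag{9}$$

For each of the $J$ values of $p$, assign the training pairs independently and uniformly to $1/p$ blocks. For a block $S_1$, let $W_1$ be its part of $W$, let $W_0=W-W_1$, and take $R,P$ from Lemma 2.

For $Z=X_{\rm mid}$ or $Z=Y$, the numbers $\operatorname{tr}Z^T(I-W_0)Z$ are nonnegative. By (8), their sum over the blocks is at most $\|Z\|_F^2+o(n)$. Hence some block satisfies
$$\|R^{-1/2}X_{\rm mid}\|_F^2\le C\varepsilon pn,\qquad\|R^{-1/2}Y\|_F^2\le Cpn. \tag{10}$$
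The value of $p$ and the block depend on the data, but the number of choices does not grow with $n$. The estimates below hold for each choice uniformly over $X$, so we may treat the choice as fixed.

**Step 2: uniform convergence on a block.** Condition on $S\setminus S_1$ and its labels. The remaining pairs join $S_1$ independently, at $(1+o(1))p$ times their original rates. For a class $\mathcal F$ of functions of $(e,y)$ that is fixed by this conditioning, write
$$\langle\varphi\rangle=\frac1{n^2}\sum_{e}\sum_{y=\pm1}q_{y,e}\,\varphi(e,y),\qquad\mathcal R(\mathcal F)=\frac1{pm}\mathbb E\sup_{\varphi\in\mathcal F}\sum_{e\in S_1}\sigma_e\varphi(e,y_e),$$
where the $\sigma_e$ are independent random signs. If the functions take values in $[0,1]$, then
$$\sup_{\varphi\in\mathcal F}\Big|\frac1{pm}\sum_{e\in S_1}\varphi(e,y_e)-\langle\varphi\rangle\Big|\le2\mathcal R(\mathcal F)+o(1). \tag{11}$$
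Indeed, symmetrization bounds the mean of each one-sided supremum, and the Efron–Stein inequality bounds its variance by $O(1/(pm))$. The conditioning changes the means by $o(1)$, because $d\ll n$.

Let $L_1,L_2$ be fixed by the conditioning, with norms bounded as $n\to\infty$. The class $\{\sqrt d\,L_1NL_2^T:\|N\|_*\le\beta pn\}$ satisfies
$$\mathcal R\le C\beta\sqrt{p/n}\,\big(\|L_1\|\|L_2\|_F+\|L_1\|_F\|L_2\|\big)+o(1). \tag{12}$$
To see this, note that $\mathcal R=\beta\,\mathbb E\|L_1^TQL_2\|$, where $Q$ has entries $\sigma_e/\sqrt d$ on $S_1$ and zeros elsewhere. These entries have variance at most $Cp/n$. By (R2) we may make them Gaussian, and by Jensen's inequality we may raise all variances to $Cp/n$. Chevet's inequality then gives (12).

**Step 3: decomposing the scores.** Let $B=R(I-P)$, so that $\|B\|\le1/\delta$. Put $Y_B=(I-P)Y$. Then
$$Y_B=BW_1Y+B(I-W)Y .$$
The last term has squared Frobenius norm $o(n)$ by (8), and $\|Y_B\|_F^2\le Cpn/\delta$ by (10). Substitute this into the identity
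$$YY^T=PYY^TP+Y_BY^T+YY_B^T-Y_BY_B^T .$$
We obtain $M_e=G_e+H_e+F(W_1)_e$, where
$$G=\sqrt d\,X_{\rm hi}X_{\rm hi}^T,\qquad F(Z)=\sqrt d\,(BZYY^T+YY^TZB),$$
$$H=\sqrt d\,\big(X_{\rm mid}X_{\rm mid}^T+PYY^TP+N\big),\qquad\|N\|_*\le Cpn/\delta .$$

Apply (12) to the three terms of $H$, with $L_1=L_2$ equal to $R^{1/2}$, $PR^{1/2}$ and $I$ in turn. By (10) and Lemma 2, $H$ lies in a fixed class with
$$\mathcal R\le C(\varepsilon+\sqrt p/\delta). \tag{13}$$
Also, (9) gives
$$\langle|F(Z)|\rangle\le C\|F(Z)\|_F/n\le C\sqrt\eta/\delta\qquad\text{whenever }\|Z\|\le2\sqrt p. \tag{14}$$

For $e=(u,v)\in S_1$, let $W_1^{-e}$ be $W_1$ with the pair $e$ removed, and let $\tau_w=(YY^T)_{ww}$. Then
$$F(W_1)_e=\gamma_e(y_e-f_e)+2a_e(y_e-f_e)B_{uv}(YY^T)_{uv}+F(W_1^{-e})_e, \tag{15}$$
where $\gamma_e=a_e(B_{uu}\tau_v+B_{vv}\tau_u)$.

The first term of (15) is linear in $\tau$, and $\|\tau\|_1\le Cn$. Its Rademacher supremum is therefore at most $Cn$ times the largest signed sum at a single node. This gives $\mathcal R\le C\sqrt{d\log n}/(\delta pd)=o(1)$.

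The second term contributes $o(m)$ to a sum of $\psi$ over $S_1$. Indeed, $\|B\|_F^2\le2n/\delta^2$, so the expected number of pairs in $S_1$ with $|B_{uv}|>n^{-1/4}$ is $o(m)$. The other pairs contribute at most $Cn^{-1/4}\Delta\|Y\|_F^2=o(m)$.

**Step 4: decoupling the third term.** Split $S_1=S'\sqcup S''$ by independent fair coins, and let $W'$ be the part of $W$ on $S'$. The number $F(W_1^{-e})_e$ is the sum of the contributions of $S'\setminus e$ and $S''\setminus e$, which have the same law under the coins. Subadditivity of $\psi$ gives
$$\sum_{e\in S_1}\psi\big(F(W_1^{-e})_e\big)\le4\,\mathbb E_{\rm coins}\sum_{e\in S''}\psi\big(F(W')_e\big).$$

Now condition also on $S'$ and its labels, and apply Step 2 to $S''$. By (6), $\|W'\|\le\sqrt p$. Let $Y$ range over all matrices satisfying (9) and (10). By (12) with $L_1=BW'R^{1/2}$ and $L_2=R^{1/2}$, and with the two exchanged, the matrices $F(W')$ form a class with $\mathcal R\le C\sqrt p/\delta$.

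By contraction, (11) and (14), the sum over $S''$ is at most $Cpm\sqrt\eta/\delta$, uniformly in $Y$, with probability tending to one. It is always at most $|S_1|$, so the exceptional coin outcomes contribute $o(m)$. Therefore
$$\frac1{pm}\sum_{e\in S_1}\psi\big(F(W_1^{-e})_e\big)\le C\sqrt\eta/\delta. \tag{16}$$

**Step 5: passing to unseen pairs.** Define
$$k(e,y)=H_e-\theta_e+(\gamma_e-g_e)(y-f_e).$$
By Step 3, $k$ lies in a fixed class satisfying (13). The third hypothesis, (15) and (16) give
$$\frac1{pm}\sum_{e\in S_1}\psi\big(G_e+k(e,y_e)\big)\le C\sqrt\eta/\delta .$$

Let $\bar k$ be $k$ clipped to $[-p^{-2},p^{-2}]$. Let $\bar G$ be $G$ clipped in the same way and rounded down to a multiple of $p$. Clipping is odd and $1$-Lipschitz, so
$$\psi(\bar G+\bar k)\le\psi(G+k)+p.$$
Conversely, $\psi(G+k)\le\psi(\bar G+\bar k)+p$ wherever $|k|\le p^{-2}-1$. Since $H_e=M_e-G_e-F(W_1)_e$, the bounds (9) and (14) give
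$$\langle|k|\rangle\le C\big((\eta p)^{-1/2}+1/\delta\big)\le C/p.$$
So the set where $|k|>p^{-2}-1$ has mass at most $Cp$.

The restriction of $\bar G$ to $S_1$ is determined by the signs of at most $3p^{-3}|S_1|$ quadratic polynomials in $C\eta pm$ variables. By (R3), the logarithm of the number of restrictions is at most $C\eta pmJ\log(1/\eta)$. For each restriction, apply contraction in $k$. Then take the maximum over restrictions, using the bounded differences inequality in the signs $\sigma_e$. The class of functions $\psi(\bar G+\bar k)$ thus has $\mathcal R\le C\omega$, where
$$\omega=\varepsilon+\sqrt\eta/\delta+\sqrt{J\eta\log(1/\eta)} .$$
By (11), $\langle\psi(G+k)\rangle\le C\omega$.

Finally,
$$G_e+k(e,y)=\big(M_e-F(W_1)_e-\theta_e\big)+(\gamma_e-g_e)(y-f_e).$$
The factor $y-f_e$ takes both signs, so for one of the labels the two terms do not cancel. Each label has weight at least $1/C_0$. Together with (14), this gives $\operatorname{err}(M,\theta)\le C\omega$. Let $\eta\to0$ and then $\varepsilon\to0$. ∎

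### Second-Order Points

**Lemma 5.** *Let $X$ be a second-order point in dimension $D$, and put $s_e=y_eM_e$ and $\beta_e=1/(1+e^{s_e})$. Let $X^\circ$ be an embedding of any dimension, and put $s_e^\circ=y_eM_e^\circ$. There are numbers $\nu_e\in[1-2\Delta/D,1]$ such that*
$$\sum_{e\in S}\beta_es_e=\lambda\|X\|_F^2,\qquad\sum_{e\in S}\beta_e\nu_es_e^\circ\le\lambda\|X^\circ\|_F^2 . \tag{17}$$
*Consequently, $L(X)\le L(X^\circ)+(2\Delta/D)\sum_{e\in S}|M_e^\circ|$.*

*Proof.* The identity is stationarity under rescaling of $X$.

Let $P_w$ project $\mathbb R^D$ onto the orthogonal complement of the vectors of the neighbors of $w$ in $S$. Let $G$ have $D$ rows and independent $N(0,1/D)$ entries, and put $\xi_w=P_wGx_w^\circ$. Moving $X$ in the direction $\xi$ changes no training score to first order. The Hessian condition therefore reads
$$\sum_{e=(u,v)\in S}\beta_ey_e\,\xi_u^T\xi_v\le\lambda\sum_w\|\xi_w\|^2 .$$
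Taking expectations gives the inequality in (17), with $\nu_e=\operatorname{tr}(P_uP_v)/D$. The last statement follows from (17) and the convexity bound $\ell(s_e^\circ)\ge\ell(s_e)-\beta_e(s_e^\circ-s_e)$. ∎

### Proof of Theorem 1

**Part (b).** Take $W$ from Lemma 1, and let $\alpha_e$ be the value of $\alpha_{y_e}$ at $e$. These numbers lie in a compact subset of $(0,1)$. The function
$$\mathcal G_e(M)=\ell(y_eM_e)+\alpha_ey_eM_e-\operatorname{Ent}(\alpha_e)$$
vanishes at $M_e=z_{y_e,e}$. With $r=|M_e-z_{y_e,e}|$, it lies between $c\min(r,r^2)$ and $r$. Since $\alpha_ey_e=2t\sqrt d\,W_e$, we have the identity
$$L(X)=\sum_{e\in S}\operatorname{Ent}(\alpha_e)+\sum_{e\in S}\mathcal G_e(M)+\lambda\|X\|_F^2-t\sqrt d\operatorname{tr}X^TWX. \tag{18}$$
If $\sum_S|M_e-z_{y_e,e}|=o(m)$, then the law of large numbers and (4) give
$$\operatorname{tr}X^TWX=2\sum_{e\in S}W_eM_e=\Big(\int h+o(1)\Big)n\sqrt d. \tag{19}$$
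The embedding of Lemma 3 therefore has $L(X^\circ)=\sum_S\operatorname{Ent}(\alpha_e)+o(m)$.

Every near-minimizer satisfies $L(X)\le L(X^\circ)+o(m)$. By Lemma 5, so does every second-order point with $D\gg d$. For such $X$ we have $\|X\|_F^2\le L(X)/\lambda\le Cn\sqrt d$. Since $\|W\|\le1+o(1)$, identity (18) forces
$$\sum_{e\in S}\mathcal G_e(M)=o(m),\qquad\operatorname{tr}X^T(I-W)X=o(n\sqrt d).$$
The first relation gives the training scores. The second, with (19) and (4), gives the norm. Lemma 4 gives the test scores.

By Lemma 1, $g=a\Gamma\ge c$, so $A<\frac12$. Direct differentiation gives
$$\frac{\partial\theta}{\partial A}=\frac{f\,(2A-1)}{A(1-\alpha_+)(1-\alpha_-)}. \tag{20}$$
Since $\theta=\zeta$ at $A=\frac12$, it follows that $\theta/\zeta>1$ where $\zeta\ne0$.

**Part (a).** Fix $t$ with $t_c<t<\liminf\lambda/\sqrt d$, and take $A=\frac12$ and $a=1/(4t)$. Identity (18) holds with $z_\pm=\zeta$. The sum of its last two terms lies between $c\lambda\|X\|_F^2$ and $2\lambda\|X\|_F^2$.

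Let $X^\circ$ realize a bounded step function approximating $\zeta$. If the number of steps grows slowly enough, then $X^\circ$ fits in any prescribed dimension $D\to\infty$, and $\sum_S\mathcal G_e(M^\circ)=o(m)$. Also $\lambda\|X^\circ\|_F^2=o(m)$, because $\lambda\ll d$. Thus $X^\circ$ is a near-minimizer. By Lemma 5, so is every second-order point with $D\gg d$.

By (18), every near-minimizer has $\sum_S\mathcal G_e(M)=o(m)$ and $\|X\|_F^2=o(m/\lambda)=o(n\sqrt d)$. Lemma 4 applies with $\theta=\zeta$ and $g=0$.

**Part (c).** Take $W$ from Lemma 1 with $g\equiv1$, and put $N_0=n\sqrt d\int h$. Lemma 3 with $\theta=f$ gives $X^\circ$ with $s_e^\circ=1$ on $S$ and $\|X^\circ\|_F^2=(1+o(1))N_0$. By (17),
$$\sum_S\beta_e\le(1+o(1))\lambda N_0=\Theta(me^{-\Lambda}).$$
We have $(s_e)_+\le\log(1/\beta_e)$, and the function $\beta\log(1/\beta)$ is concave and increasing near zero. Jensen's inequality gives
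$$\lambda\|X\|_F^2=\sum_S\beta_es_e\le\sum_S\beta_e(s_e)_+\le(1+o(1))\lambda N_0\Lambda .$$
Since $\sum_S\beta_es_e\ge0$,
$$\sum_S(s_e)_-\le2\sum_S\beta_e(s_e)_-\le2\sum_S\beta_e(s_e)_+=o(m\Lambda).$$
The bound on $\sum_S\beta_e$ also shows that only $O(me^{-\sqrt\Lambda})$ training pairs have $s_e<\Lambda-\sqrt\Lambda$. So $\tilde X=X/\sqrt\Lambda$, with margins $\tilde s_e=s_e/\Lambda$, satisfies
$$\|\tilde X\|_F^2\le(1+o(1))N_0,\qquad\sum_S(1-\tilde s_e)_+=o(m).$$

The weights $2y_eW_e$ lie in $[c/\sqrt d,C/\sqrt d]$. By (4), they sum to $(1+o(1))N_0$. On the other hand,
$$\sum_S2y_eW_e\tilde s_e=\operatorname{tr}\tilde X^TW\tilde X\le(1+o(1))\|\tilde X\|_F^2\le(1+o(1))N_0 .$$
Hence $\sum_S|\tilde s_e-1|=o(m)$, and both inequalities are asymptotically tight. Lemma 4 applies to $\tilde X$ with $\theta=f$ and $g=1$. ∎

### Proof of Theorem 2

We hide $S$ in a larger sample, and show that a low-rank matrix with small error would locate too much of it.

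Assume $\eta\le1$, and let $K$ be a large integer. The constants $c_1,C_1,C_2,C_3$ below do not depend on $K$. Generate a set $\Omega$ by sampling pairs at $K$ times their original rates. Obtain $S$ by keeping each element of $\Omega$ with probability $1/K$. Then $|\Omega|=\Theta(Km)$.

Let $\mathcal E$ be the event that some $M$ violates the theorem, and choose such an $M$ as a function of $S$. Call a pair *bad* if $|M_e-\vartheta_e|\ge\eta/\sqrt K$. There are at most $cn^2\sqrt K/\eta$ bad pairs. Given $S$, each other pair lies in $\Omega$ with probability $O(Kd/n)$. So if $c$ is small enough in terms of $K$ and $\eta$, then with conditional probability at least $3/4$, the set $\Omega$ contains at most $|S|+m\le C_1m$ bad pairs.

Draw $s$ independent *tests*, each consisting of $K$ independent uniform elements of $\Omega$. Call a test *quiet* if $\sum(M_e-\vartheta_e)^2<\eta^2$ over its elements. Let $Z(M)$ be the set of elements of $\Omega$ that lie in no quiet test. By assumption, $|Z(M)\cap S|\ge\eta m$.

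A test without bad pairs is quiet. For a fixed $e\in\Omega$ that is not bad, a test contains $e$ and no bad pair with probability at least
$$\frac K{|\Omega|}\Big(1-\frac{C_1m+1}{|\Omega|}\Big)^{K-1}\ge\frac{c_1}m .$$
Take $s=\lceil(m/c_1)\log K\rceil$. The expected size of $Z(M)$ is then at most $C_1m+|\Omega|/K$. By Markov's inequality, with probability at least $\Pr(\mathcal E)/4-o(1)$, some $M$ of rank at most $Bd$ satisfies
$$|Z(M)|\le C_2m,\qquad|Z(M)\cap S|\ge\eta m. \tag{21}$$

Now condition instead on $\Omega$ and the tests. The set $Z(M)$ is determined by the signs of $s$ quartic polynomials in $2n\lceil Bd\rceil$ variables. By (R3), there are at most $(C_3\log K)^{C_3m}$ possible sets. Under this conditioning $S$ is still an independent thinning of $\Omega$, so each set satisfies (21) with probability at most $2^{C_2m}K^{-\eta m}$. For large $K$, the union bound tends to zero. Hence $\Pr(\mathcal E)\to0$. ∎

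### Proof of Claim 1

Let $q_-=1$ and $q_+=e^\zeta$, where
$$\zeta(u,v)=\begin{cases}\cos2\pi(2u+v),&u<\frac12\quad\text{(type 1)},\\ |\cos2\pi(2u+v)|,&u\ge\frac12\quad\text{(type 2)}.\end{cases}$$
All rows of one type have the same distribution of $\zeta$. All columns have the same joint distribution of row type and $\zeta$.

In the proof of Lemma 1, restrict $h$ and $b$ to be constant on each row type and on the columns. The derivatives of $\mathcal J$ then have the same form, so the first-order conditions are unchanged. We obtain a solution of (3) with values $h_1,h_2,h_V$ and $b_1,b_2,b_V$.

Let $r_i=\int\rho a^2\,dv$ for a row of type $i$. By (3),
$$1-b_i=r_i/b_V,\qquad b_i^2h_i=r_ih_V,\qquad\text{and so}\qquad\Gamma_i=h_V/b_i^2 .$$
Suppose that $\Gamma_1=\Gamma_2$. Then $b_1=b_2$ and $r_1=r_2$. But the equation $a\Gamma=g(2ta)$ depends on $\zeta$ only through $|\zeta|$, while $\rho=4/(1+e^{-\zeta})$ is strictly increasing. This gives $r_2>r_1$, a contradiction.

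Thus $\Gamma_1\ne\Gamma_2$. At any common value $\zeta\in(0,1)$, the two types have different values of $A$, and by (20) they have different values of $\theta$. Within each type, $\theta$ is continuous in $\zeta$, and $\zeta$ has positive density on $(0,1)$. Hence a set of $(e,e')$ of positive measure has $\zeta_e>\zeta_{e'}$ and $\theta_e<\theta_{e'}-c$. Theorem 1(b) then shows that $\operatorname{inv}(M)$ is bounded away from zero. ∎
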